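# Instance-optimal Byzantine-resilient Federated Learning at the Privacy Cost of Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated learning (FL) server that faces Byzantine clients and must guarantee user-level differential privacy (DP) needs an aggregation rule that is both robust and insensitive to any single client. We prove that there is no trade-off between these requirements. For $n$ vectors of norm at most $C$ in any dimension, and any fixed Byzantine fraction below one half, there is a deterministic aggregator with sensitivity $O(C/n)$, the order of plain averaging. On every honest input its error is within a constant factor of that input's resilience, which we show is locally optimal. A polynomial-time aggregator with the same sensitivity attains the optimal error in terms of the top eigenvalue of the honest covariance. Consequently, the costs of robustness and privacy add, without logarithmic losses, even with far fewer clients than model parameters. We obtain matching bounds for strongly convex objectives and an improved privacy exponent for non-convex objectives.

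## 1 Introduction

In FL, a parameter server (PS) trains a model by repeatedly aggregating client updates. Some clients may send arbitrary messages, and the published models may reveal the data of the others. The PS answers the first threat with a robust aggregator and the second with noise proportional to that aggregator's sensitivity.

Xiang et al. [1] show that the coordinate-wise trimmed mean has sensitivity $O(C/n)$. With $f$ Byzantine clients, they obtain a Byzantine error of order $(f/n)G^2$, where $G^2$ bounds the *trace* of the covariance of the honest gradients. This is optimal if only the trace is known, but it can be far from optimal on a given instance. For example, if the honest gradients are orthogonal with norm $C$ and $f=\Theta(n)$, the bound is of order $C^2$, while a spectral filter has squared error $O(C^2/n)$ [3]. Rules that exploit lighter tails can do better still [4].

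These more accurate rules come with no comparable sensitivity guarantee. General methods for privatizing them need $n\gtrsim d/\epsilon$ clients in dimension $d$ [7–9], whereas private averaging needs only about $\sqrt d/\epsilon$. This raises the following question.

> **Question:** *Can one aggregator be optimally robust on every instance and still need no more privacy noise than the average?*

**Contributions.** The answer is yes, up to constant factors.

- In Section 4, we prove an instance-wise lower bound for Byzantine aggregation, and a privacy lower bound that holds even when the honest covariance has very small eigenvalues.
- In Section 5, we construct two aggregators and the learning algorithm `ByzStable`.
- In Section 6.2, we state the main result: an aggregator with instance-optimal error and sensitivity $O(C/n)$ (Theorem 2). Its spectral counterpart runs in polynomial time (Theorem 3). Neither needs to know the heterogeneity.
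- In Section 6.3, we derive the minimax rate for strongly convex objectives and a new bound for non-convex ones.

## 2 Related Work

**User-level Private Learning.** Without faults, noisy gradient descent is optimal for convex empirical risk minimization [17]. For smooth non-convex losses, variance reduction gives gradient norm $\tilde O((\sqrt d/\epsilon n)^{2/3})$ [18, 19]. Our optimization arguments follow these works. Our privacy lower bound adapts fingerprinting and group privacy [20, 21].

**Byzantine-resilient Learning.** Spectral filtering originates in robust statistics [5]. Steinhardt et al. [4] introduce resilience, show that it governs non-private robust estimation, and show that resilient sets contain cores of bounded covariance. We use such a core below. Allouah et al. [2, 3] give spectral aggregators for FL and add noise at the clients. They avoid trusting the server, but the privacy term in [3] carries an extra factor $f+1$.

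**Robust learning and estimation with DP.** Liu et al. [6] privatize a spectral filter using about $d^{3/2}$ samples. The exponential mechanisms of [7–9] are near-optimal for isotropic data. They effectively treat privacy as $d/\epsilon$ additional corruptions. Kothari et al. [10] stabilize robust convex programs with strongly convex potentials, which is the closest precursor of Theorem 3. Iverson et al. [11] study a different notion, sensitivity at a typical Gaussian sample.

Lipschitz extension is an established tool in DP [12]. Our selection lemma adapts Ball's Markov-chain method [13] and the forward–backward martingale argument of Naor et al. [14], which goes back to Lyons and Zheng. We also borrow Gaussian smoothing of directions [15], comparison through one-dimensional projections [16], and spectral barriers [22].

## 3 Problem Formulation

**Federated Learning System.** Client $i\in[n]$ holds a dataset that defines a differentiable loss $F_i$ on a closed convex set $\Theta\subseteq\mathbb R^d$. An unknown set $\mathcal G$ of at least $n-f$ clients is honest. The objective is $F_{\mathcal G}=|\mathcal G|^{-1}\sum_{i\in\mathcal G}F_i$.

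Throughout, $f\ge1$ and $n\ge(2+\nu)f$ for some $\nu>0$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants that depend only on $\nu$. Norms are Euclidean for vectors and spectral for matrices. We write $\mathbb B_C$ for the centered ball of radius $C$, and
$$\ell=\log(1/\delta),\qquad \Gamma=\frac{\sqrt{d\ell}}{\epsilon n}.$$

**Threat model.** We use the model of [1]. The PS is trusted. Byzantine messages are arbitrary, but depend on honest data only through earlier publications of the PS.

**Definition 1 (Byzantine user-level DP).** An algorithm is $(\epsilon,\delta)$-DP if, under every Byzantine strategy, replacing one honest client's dataset gives laws $P,P'$ of all publications with $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$.

Inputs $x,x'\in\mathbb B_C^n$ are *neighbors* if they differ in one vector. The *sensitivity* $\Delta(R)$ of an aggregator $R$ is the supremum of $\|R(x)-R(x')\|$ over neighbors. Let $\bar x_S$ and $\Sigma_S$ be the mean and covariance of $(x_i)_{i\in S}$, and let $\bar x=\bar x_{[n]}$.

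**Definition 2 (Resilience, after [4]).**
$$r_f(x;S)=\frac1n\max_{A\subseteq S,\ |A|\le f}\Big\|\sum_{i\in A}(x_i-\bar x_S)\Big\|.$$

Up to constants, this is how far the mean moves when $f$ points are deleted. It is a seminorm in $x$, it is at most $2fC/n$, and Hölder's inequality gives
$$r_f(x;S)\le\Big(\frac fn\Big)^{1-1/q}\sup_{\|u\|=1}\Big(\frac1{|S|}\sum_{i\in S}|\langle x_i-\bar x_S,u\rangle|^q\Big)^{1/q}\qquad(q\ge1).\tag{1}$$
In particular, $r_f^2\le(f/n)\|\Sigma_S\|\le(f/n)\operatorname{tr}\Sigma_S$. We measure the heterogeneity of a learning instance by
$$\rho=\sup_{\theta\in\Theta}r_f\big((\nabla F_i(\theta))_i;\mathcal G\big).$$

## 4 Lower Bound

The proofs for this section are in Appendix B.

**Assumption 1.** $\|\nabla F_i(\theta)\|\le C$ for all $i\in\mathcal G$ and $\theta\in\Theta$.

**Theorem 1.** *There is an absolute constant $K$ with the following property. Let $\epsilon\le1$, $\delta\le n^{-3}$, $d\ge K\ell$, $\Gamma\le1/K$ and $r\ge K(C/n)\sqrt{f\ell/\epsilon}$. For every $(\epsilon,\delta)$-DP algorithm, some $\mu$-strongly convex instance satisfying Assumption 1 and $\rho\le r$ has*
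$$\mathbb E\|\hat\theta-\theta^*\|^2\gtrsim\frac{\min\{r,fC/n\}^2+C^2\Gamma^2}{\mu^2},$$
*where $\hat\theta$ is the output and $\theta^*$ minimizes $F_{\mathcal G}$.*

The two terms come from separate lemmas. The first gives the sense in which resilience is the optimal error on each instance.

**Lemma 1 (Non-private).** *Let $|S|=n-f$ and let $(x_i)_{i\in S}$ be any vectors in $\mathbb B_C$. There are a completion $x\in\mathbb B_C^n$ and a set $S'$ with $|S'|\ge n-f$ such that*
$$r_f(x;S')\le(1+1/\nu)\,r_f(x;S),\qquad\|\bar x_S-\bar x_{S'}\|\ge r_f(x;S).$$

Either set could be the honest one. Every rule therefore has expected error at least $r_f(x;S)/2$ on the given instance or on a nearby one that is at most a constant factor more heterogeneous.

**Lemma 2 (Non-Byzantine).** *Under the conditions of Theorem 1 on $\epsilon,\delta,d,\Gamma$, every $(\epsilon,\delta)$-DP estimator of $\bar x$ has mean squared error $\gtrsim C^2\Gamma^2$ on some $x\in\mathbb B_C^n$ with $\|\Sigma_{[n]}\|\le KC^2\ell/(\epsilon n)$.*

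## 5 Algorithm: `ByzStable`

**Client-side.** In round $t=0,\dots,T-1$, honest client $i$ sends $\nabla F_i(\theta_t)$.

**Server-side.** The PS clips each message to radius $C_t=C$ and applies an aggregator $R$, obtaining $R^t$. It publishes
$$\theta_{t+1}=\operatorname{Proj}_\Theta\big(\theta_t-\eta_t(R^t+X_t)\big),\qquad X_t\sim\mathcal N(0,\sigma_{dp}^2I).$$

**Non-convex variant.** Let $\Theta=\mathbb R^d$. For $t\ge1$, let $t^-$ be $t$ minus the largest power of two dividing $t$. In such a round, clients send $\nabla F_i(\theta_t)-\nabla F_i(\theta_{t^-})$, and the clipping radius is $C_t=\min\{2C,L\eta(t-t^-)\}$, where $L$ is the smoothness constant. The PS sets
$$g_0=R^0+X_0,\qquad g_t=g_{t^-}+R^t+X_t,\qquad\theta_{t+1}=\theta_t-\eta g_t/\|g_t\|.$$

**The aggregators.** We define them on $\mathbb B_{1/2}^n$ and obtain other radii by scaling. Put
$$\gamma=\frac{\nu}{8(2+\nu)}<\frac18,\qquad\text{so that}\qquad f\le(\tfrac12-4\gamma)n.$$
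Both aggregators have the form
$$R(x)=R_0(x)+\sum_{k\ge1}\lambda_k(x)\big(R_k(x)-R_{k-1}(x)\big),\qquad R_0(x)=\bar x,\quad\lambda_0=1.\tag{2}$$
The estimate $R_k$ aims at error $2^{-k}f/n$. The gate $\lambda_k\in[0,1]$ closes gradually when the data cannot support this accuracy. Terms with $\lambda_k=0$ are omitted. Below, $[\cdot]_0^1$ denotes truncation to $[0,1]$.

*The barrier aggregator $R^{\rm bar}$.* Give client $i$ a score $s_i\ge0$, and define
$$M(s)=\frac1n\sum_{i<j}(1-s_i-s_j)_+^2\,(x_i-x_j)(x_i-x_j)^\top,$$
$$J_U(s)=\sum_i(s_i+\gamma s_i^2)+U\operatorname{tr}\varphi\big(M(s)/U\big).$$
Here $\varphi(a)=0$ for $a\le\frac12$, $\varphi(a)=1-2a-\log(2-2a)$ for $\frac12<a<1$, and $\varphi(a)=\infty$ for $a\ge1$.

The map $M$ is convex in the semidefinite order, and $\operatorname{tr}\varphi$ is convex and monotone. Hence $J_U$ is $2\gamma$-strongly convex. It is also lower semicontinuous, and differentiable where finite. Let $s_U$ be its minimizer and $J_U^*$ its minimum. Define
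$$w_i(s)=\Big(1-\frac{s_i}{1/2-\gamma}\Big)_+,\qquad m(s)=\frac{\sum_iw_i(s)x_i}{\sum_iw_i(s)}.$$
With $U_k=4^{-k}f$, the aggregator $R^{\rm bar}$ is (2) with
$$R_k=m(s_{U_k}),\qquad\lambda_k=\Big[\frac{(1+2\gamma)f-J^*_{U_k}}{\gamma f}\Big]_0^1\qquad(k\ge1).$$

*The universal aggregator $R^{\rm uni}$.* Let
$$\mathcal P_\tau=\{y\in\mathbb B_{1/2}^n:\ r_f(y;[n])\le f\tau/n\},$$
and let $b_\tau(x)$ be the Hamming distance from $x$ to $\mathcal P_\tau$. Call $y\in\mathcal P_\tau$ a *$\tau$-witness* for $x$ if it differs from $x$ in at most $(1+\gamma)f$ vectors.

**Proposition 1 (One scale).** *For every $\tau\in(0,\frac12]$ there is a measurable map $R^{(\tau)}$ with $\Delta(R^{(\tau)})\lesssim1/n$ such that $\|R^{(\tau)}(x)-\bar y\|\lesssim f\tau/n$ for every $\tau$-witness $y$ of $x$.*

The aggregator $R^{\rm uni}$ is (2) with
$$R_k=R^{(2^{-k})},\qquad\lambda_k=\Big[\frac{(1+\gamma)f-b_{2^{-k}}}{\gamma f}\Big]_0^1\qquad(k\ge1).$$

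## 6 Convergence Analysis of `ByzStable` (Upper Bound)

The proofs are in Appendices C and D.

### 6.1 Additional Assumptions

Each convergence theorem uses one of the following assumptions.

**Assumption 2.** $F_{\mathcal G}$ is $\mu$-strongly convex on $\Theta$.

**Assumption 3.** $\Theta=\mathbb R^d$, each honest $F_i$ is $L$-smooth, and $F_{\mathcal G}(\theta_0)-\inf F_{\mathcal G}\le D_0$.

### 6.2 Privacy Results of `ByzStable`

**Theorem 2 (Instance-optimal robustness with the sensitivity of averaging).** *In every dimension, for all $x\in\mathbb B_C^n$ and all $S$ with $|S|\ge n-f$,*
$$\Delta(R^{\rm uni})\lesssim\frac Cn,\qquad\|R^{\rm uni}(x)-\bar x_S\|\lesssim r_f(x;S).$$

The error is optimal by Lemma 1. The sensitivity is also optimal: a rule that returns $z$ on input $(z,\dots,z)$ moves by $2C$ over $n$ replacements.

**Theorem 3 (Polynomial time).** *In every dimension, for all $x\in\mathbb B_C^n$ and all $S$ with $|S|\ge n-f$,*
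$$\Delta(R^{\rm bar})\lesssim\frac Cn,\qquad\|R^{\rm bar}(x)-\bar x_S\|\lesssim\min\Big\{\sqrt{\tfrac fn\|\Sigma_S\|},\ \frac{fC}n\Big\}.$$
*The output can be computed to accuracy $\xi C$ with $O(n^2d)+\operatorname{poly}(n,\log(1/\xi))$ arithmetic operations.*

Theorem 3 rests on a cancellation. The barrier ensures that one client moves the other scores by $O(U^{-1/2})$ in Euclidean norm. It also ensures that a unit change in the scores moves the output by $O(\sqrt U/n)$. The product does not depend on $U$.

For Theorem 2, duality reduces the existence of a stable aggregator to a bound on how far a robust mean travels along a reversible random walk on datasets. We show that this motion is diffusive. Theorem 3 controls large displacements, and the empirical Fourier transform controls small ones.

**Theorem 4 (User-level DP noise).** *Let $K_\nu C/n$ be the sensitivity bound of the chosen aggregator, and let $\epsilon\le8\ell$. Both variants of `ByzStable` are $(\epsilon,\delta)$-DP when*
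$$\sigma_{dp}^2=\frac{8K_\nu^2\,\ell}{\epsilon^2n^2}\sum_{t=0}^{T-1}C_t^2 .$$

### 6.3 Convergence Results of `ByzStable`

The following theorems use $R^{\rm uni}$ and the noise of Theorem 4. They also hold for $R^{\rm bar}$ with $\rho^2$ replaced by $(f/n)\sup_\theta\|\Sigma(\theta)\|$, where $\Sigma(\theta)$ is the covariance of the honest gradients.

**Theorem 5 (Strongly convex).** *Under Assumptions 1 and 2, with $\eta_t=2/(\mu(t+2))$,*
$$\mathbb E\|\theta_T-\theta^*\|^2\lesssim\frac{\rho^2}{\mu^2}+\frac{C^2d\log(1/\delta)}{\mu^2\epsilon^2n^2}+\frac{C^2}{\mu^2T}.$$

**Theorem 6 (Non-convex).** *Under Assumptions 1 and 3, let $T\ge2$ be a power of two, $P=(D_0^2/(LC\Gamma^2))^{1/3}$ and $\eta=P/T$. The non-convex variant satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F_{\mathcal G}(\theta_t)\|\lesssim\rho\log T+\big((LCD_0\Gamma^2)^{1/3}+C\Gamma\big)\sqrt{\log T}+\frac{LP}T .$$

**Remark 1 (Optimal bound for strongly convex objectives).**

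- **Order-optimal bound.** Since $\rho\le2fC/n$, Theorem 5 matches Theorem 1 once $T\ge\Gamma^{-2}$.
- **Adaptivity.** By (1), the same algorithm exploits every directional moment bound at once. A $q$-th moment bound $\sigma^q$ gives $\rho^2\le\sigma^2(f/n)^{2-2/q}$.
- **Comparison with [1].** Ignoring $\mu^{-2}$, their non-vanishing error is $(f/n)G^2+(L/\mu)C^2\Gamma^2$. Our Byzantine term is never larger in order. Even in polynomial time it can be smaller by a factor of order $\min\{n,d\}$. The factor $L/\mu$ also disappears.

**Remark 2 (Results for non-convex objectives).** In gradient norm, the privacy term of [1] is of order $\Gamma^{1/2}$. Theorem 6 improves it to the fault-free rate $\Gamma^{2/3}$ of [18, 19], with logarithmic factors in both terms.

## 7 Conclusion

With a trusted server, optimal Byzantine robustness costs only a constant factor in sensitivity. This holds on every instance and in every dimension, and it is achievable in polynomial time for spectral robustness. The non-private Byzantine error and the fault-free privacy error therefore add.

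# Appendices

## A Limitations

The aggregator $R^{\rm uni}$ is not efficient, and there is evidence that exploiting general resilience is hard even without privacy [23]. We assume a trusted server and bounded gradients. Clients compute full local gradients, whereas [1] allows stochastic ones. We do not prove that Theorem 6 is optimal, and we have not optimized the dependence on $\nu$.

## B Lower Bound

### B.1 Proof of Lemma 1 (Non-private)

Write $r=r_f(x;S)$, let $A$ attain the maximum in Definition 2, and let $m=\bar x_{S\setminus A}$. Then
$$\|m-\bar x_S\|=\frac{nr}{n-f-|A|}\in\Big[r,\frac{nr}{n-2f}\Big].$$
Give the $f$ clients outside $S$ the vector $m$, and let $S'=[n]\setminus A$, so that $\bar x_{S'}=m$. For $A'\subseteq S'$ with $|A'|\le f$,
$$\Big\|\sum_{i\in A'}(x_i-m)\Big\|=\Big\|\sum_{i\in A'\cap S}(x_i-m)\Big\|\le nr+f\|m-\bar x_S\|\le(1+1/\nu)nr.\qquad\square$$

### B.2 Proof of Lemma 2 (Non-Byzantine)

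Let $c_0$ be a small absolute constant, and take $K$ large in terms of $c_0$. Set
$$q=c_0\sqrt{d/\ell},\quad t=\lceil\ell/(4\epsilon)\rceil,\quad k=\min\{\lfloor n/t\rfloor,\lfloor q^2\rfloor\},\quad\beta=q/k,\quad\omega=kt/n,\quad a=\frac{C}{5\sqrt d}.$$
The hypotheses give $t\le\ell/\epsilon$, $q\le k\le q^2\le d$ and $\sqrt d\le n$. Hence $1/k\le\beta^2\le1$.

**The instance.** Draw $p\sim\mathcal N(0,(\beta^2-1/k)I)$ and independent standard Gaussian vectors $g_1,\dots,g_k$. Put $z_j=p+g_j$, so that $\bar z\sim\mathcal N(0,\beta^2I)$. For each $j$, give $t$ clients the vector $az_j$, clipped to $\mathbb B_C$. Give the remaining clients zero.

Let $\mathcal E$ be the event that $\|p\|,\|\bar z\|\le2\beta\sqrt d$ and $\|[g_1\cdots g_k]\|\le3\sqrt d$. Gaussian concentration gives $\Pr(\mathcal E^c)\le3e^{-d/2}$. On $\mathcal E$ no clipping occurs, $\bar x=\omega a\bar z$, and
$$\|\Sigma_{[n]}\|\le2a^2\big(9dt/n+4\omega(1-\omega)\beta^2d\big)\lesssim C^2t/n.$$
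The last step uses $1-\omega\le t/n$ if $k=\lfloor n/t\rfloor$, and $\omega\beta^2\le2t/n$ otherwise.

**Accuracy forces correlation.** Suppose the mean squared error is at most $\omega^2a^2\beta^2d/8$ on every input arising on $\mathcal E$. This threshold equals $(tq/n)^2C^2/200\gtrsim C^2\Gamma^2$, so it suffices to derive a contradiction.

Divide the estimate by $\omega a$ and project it onto $\mathbb B_{2\beta\sqrt d}$, obtaining $\hat p$. For $d\ge K$ we have $\mathbb E\|\hat p-\bar z\|^2\le\beta^2d/4$, so $\mathbb E\langle\hat p,\bar z\rangle\ge\beta^2d/2$. Gaussian conditioning gives $\mathbb E[\bar g\mid z_1,\dots,z_k]=\bar z/(k\beta^2)$. Therefore some $j$ satisfies
$$\mathbb E\langle\hat p,g_j\rangle\ge\frac d{2k}=\frac{\beta\sqrt{d\ell}}{2c_0}.\tag{3}$$

**Privacy forbids it.** Let $\mathcal F$ be the event $\langle\hat p,g_j\rangle>2\beta\sqrt{2d\ell}$. If group $j$ is replaced by zeros, the output is independent of $g_j$, and this event has probability at most $\delta$. By group privacy,
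$$\Pr(\mathcal F)\le e^{t\epsilon}(t+1)\delta\le2en\delta^{3/4}\lesssim1/n.$$
Since $\langle\hat p,g_j\rangle\le2\beta\sqrt d\,\|g_j\|$,
$$\mathbb E\langle\hat p,g_j\rangle\le2\beta\sqrt{2d\ell}+2\beta\sqrt d\,\big(2\sqrt d\Pr(\mathcal F)+\mathbb E(\|g_j\|-2\sqrt d)_+\big)\lesssim\beta\sqrt{d\ell}.$$
The implied constant is absolute and independent of $c_0$. This contradicts (3) for small $c_0$. $\square$

### B.3 Proof of Theorem 1

Take $F_i(\theta)=\frac\mu2\|\theta\|^2-\langle x_i,\theta\rangle$ on $\Theta=\mathbb B_{C/(2\mu)}$, with $x_i\in\mathbb B_{C/2}$. Then Assumption 1 holds, $\theta^*=\bar x_{\mathcal G}/\mu$, and $\rho=r_f(x;\mathcal G)$. Lemma 2 and (1) with $q=2$ give the privacy term.

For the other term, let $S$ consist of $n-2f$ zero vectors and $f$ copies of a vector of norm $u=\min\{C/2,\ \nu nr/((1+\nu)f)\}$. Then
$$r_f(x;S)=\frac{fu}n\cdot\frac{n-2f}{n-f}\gtrsim\min\{r,fC/n\}.$$
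Both instances in Lemma 1 have $\rho\le r$. They produce the same output distribution when the Byzantine clients follow the protocol on their assigned vectors. Taking the larger of the two lower bounds proves the theorem. $\square$

## C Privacy Analysis

In C.1–C.4 we normalize $C=1/2$, so all pairwise distances are at most one.

### C.1 Combining the scales

**Lemma 3.** *Suppose $\lambda_k(x)$ is nonincreasing in $k$, and that for all $k\ge1$ and neighbors $x,x'$:*

*(a) $|\lambda_k(x)-\lambda_k(x')|\lesssim1/f$;*

*(b) $\|R_k(x)-R_k(x')\|\lesssim1/n$ if $\lambda_k(x),\lambda_k(x')>0$;*

*(c) $\|R_k(x)-R_{k-1}(x)\|\lesssim2^{-k}f/n$ if $\lambda_k(x)>0$.*

*Then (2) satisfies $\Delta(R)\lesssim1/n$. Moreover, $\|R(x)-R_k(x)\|\lesssim2^{-k}f/n$ for every $k\ge0$ with $\lambda_k(x)=1$.*

*Proof.* By (c), the series converges and the last claim holds. Let $e_k=R_k-R_{k-1}$ and $\alpha_k=\min\{\lambda_k,\lambda_k'\}$, where primes denote values at $x'$. Then
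$$R-R'=\Big[R_0-R_0'+\sum_{k\ge1}\alpha_k(e_k-e_k')\Big]+\sum_{k\ge1}(\lambda_k-\alpha_k)e_k-\sum_{k\ge1}(\lambda_k'-\alpha_k)e_k'.$$
By summation by parts, each partial sum of the bracket is a convex combination of differences $R_k-R_k'$ with $\alpha_k>0$. It is $O(1/n)$ by (b). The other two sums are $O(1/n)$ by (a) and (c). $\square$

### C.2 Proof of Theorem 3

**Lemma 4 (Scores are stable).** *Let $s'$ be the first $n-1$ coordinates of $s_U$. Let $s$ minimize the same objective with client $n$ deleted, keeping the factor $1/n$ in $M$. Then $\|s'-s\|\le2/(\gamma\sqrt U)$.*

*Proof.* Let $M^-(\cdot)$ be the matrix function of the smaller problem. Write
$$M=M^-(s),\qquad M'=M(s_U)=M^-(s')+E,$$
where $E\succeq0$ collects the pairs containing $n$. Note that $\operatorname{tr}E\le1$. Let $Y=\varphi'(M/U)$ and $Y'=\varphi'(M'/U)$, where $\varphi'(a)=(\frac1{1-a}-2)_+$. Put $Z=Y+2I$ and $Z'=Y'+2I$.

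**Step 1: optimality limits each client's influence.** At the minimizer of the full problem, define
$$z_{ij}=\frac2n\,(1-s_{U,i}-s_{U,j})_+\,(x_i-x_j)^\top Y'(x_i-x_j)\ge0.$$
Every score is at most $1$, since lowering a larger score to $1$ leaves $M(\cdot)$ unchanged. The condition $\partial_iJ_U\ge0$ therefore gives $\sum_jz_{ij}\le1+2\gamma\le2$.

It follows that the pairs containing any given client contribute at most $1$ to $\langle Y',M'\rangle$. Hence $\langle Y',E\rangle\le1$ and $\langle Y',M'\rangle\le n/2$. The matrix $Y'$ is supported on eigenvalues of $M'$ above $U/2$, so $\operatorname{tr}Y'\le n/U$ and $z_{ij}\le2/U$. With $z=(z_{nj})_{j<n}$, we obtain
$$\langle Z',E\rangle\le3,\qquad\|z\|^2\le4/U.\tag{4}$$

**Step 2: comparing the minimizers.** Let $h=s'-s$. The maps $\langle Y,M^-(\cdot)\rangle$ and $\langle Y',M^-(\cdot)\rangle$ are convex. The first-order conditions of the two problems thus imply
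$$\langle\mathbf 1+2\gamma s,h\rangle+\langle Y,M^-(s')-M^-(s)\rangle\ge0,$$
$$-\langle\mathbf 1+2\gamma s'-z,h\rangle+\langle Y',M^-(s)-M^-(s')\rangle\ge0.$$
Adding them gives
$$2\gamma\|h\|^2+\langle Z'-Z,M'-M\rangle\le\langle Z'-Z,E\rangle+\langle z,h\rangle.\tag{5}$$

**Step 3: the barrier.** For symmetric $A,A'$ with orthonormal eigenpairs $(a_k,u_k)$ and $(a'_l,u'_l)$, and scalar functions $\alpha,\beta$,
$$\langle\alpha(A')-\alpha(A),\beta(A')-\beta(A)\rangle=\sum_{k,l}\langle u_k,u_l'\rangle^2\big(\alpha(a_l')-\alpha(a_k)\big)\big(\beta(a_l')-\beta(a_k)\big).$$
This is nonnegative when both functions are nondecreasing. Take $A=M/U$, $A'=M'/U$, $\alpha(a)=\max\{2,\frac1{1-a}\}$ and $\beta(a)=a+1/\alpha(a)=\min\{a+\frac12,1\}$. We get
$$\langle Z'-Z,M'-M\rangle\ge UH,\qquad H:=\langle Z'-Z,Z^{-1}-Z'^{-1}\rangle=\sum_l\frac{(1-\kappa_l)^2}{\kappa_l},$$
where $\kappa_l$ are the eigenvalues of $Z'^{-1/2}ZZ'^{-1/2}$. Every $\kappa_l<1$ satisfies $(1-\kappa_l)^2\le H$. Thus $Z'-Z\preceq\sqrt H\,Z'$, and (4) gives $\langle Z'-Z,E\rangle\le3\sqrt H$. Substituting in (5),
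$$2\gamma\|h\|^2\le3\sqrt H-UH+\frac{2\|h\|}{\sqrt U}\le\frac9{4U}+\frac{2\|h\|}{\sqrt U}.$$
This forces $\sqrt U\|h\|\le2/\gamma$. $\square$

Call $s\ge0$ *$U$-admissible* if $\sum_is_i\le(\frac12-2\gamma)n$ and $M(s)\preceq UI$. Its total weight $W=\sum_iw_i(s)$ satisfies
$$W\ge n-\frac{\sum_is_i}{1/2-\gamma}\ge2\gamma n.\tag{6}$$

**Lemma 5 (Scores control the mean).** *If $s,s'$ are $U$-admissible for the same input, then*
$$\|m(s)-m(s')\|\lesssim\frac{\sqrt U}n\|w(s)-w(s')\|.$$

*Proof.* Let $I$ contain the $\lceil\gamma n\rceil$ indices with the smallest scores in $s$, and let $a=\max_{i\in I}s_i$. By (6), $a<\frac12-\gamma$. The set $Q=\{j:s_j\le1-a-\gamma\}$ contains the support of $w(s)$.

We claim that $|Q|>(\frac12+\gamma)n$. At least $(1-\gamma)n$ scores are $a$ or larger. If the claim failed, then
$$\frac1n\sum_is_i\ge(1-\gamma)a+(\tfrac12-\gamma)(1-2a-\gamma)=(\tfrac12-\gamma)(1-\gamma)+a\gamma>\tfrac12-2\gamma,$$
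contradicting admissibility.

For $i\in I$ and $j\in Q$ we have $1-s_i-s_j\ge\gamma$. Hence, for every unit vector $u$,
$$\sum_{j\in Q}\langle x_j-\bar x_I,u\rangle^2\le\frac1{|I|}\sum_{i\in I,\,j\in Q}\langle x_j-x_i,u\rangle^2\le\frac{2U}{\gamma^3}.$$
Define $I',Q'$ from $s'$ in the same way. Since $|Q\cap Q'|\ge2\gamma n$, the two bounds give $n\langle\bar x_I-\bar x_{I'},u\rangle^2\lesssim U$. Therefore $\sum_{j\in Q\cup Q'}\langle x_j-\bar x_I,u\rangle^2\lesssim U$. By Cauchy–Schwarz,
$$\langle m(s)-m(s'),u\rangle=\sum_{j\in Q\cup Q'}\Big(\frac{w_j}W-\frac{w'_j}{W'}\Big)\langle x_j-\bar x_I,u\rangle\lesssim\sqrt U\,\Big\|\frac wW-\frac{w'}{W'}\Big\|.$$
The last norm is $\lesssim\|w-w'\|/n$, using (6), $\|w'\|\le\sqrt n$ and $|W-W'|\le\sqrt n\|w-w'\|$. $\square$

We now check the hypotheses of Lemma 3.

**Monotonicity and (a).** Since $\varphi$ is convex with $\varphi(0)=0$, the value $J_U^*$ is nonincreasing in $U$. So $\lambda_k$ is nonincreasing in $k$. Deleting a client cannot increase $J_U^*$. Inserting one increases it by at most $1+\gamma$, because the newcomer can be given score $1$. This proves (a).

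If $\lambda_k>0$, then $s=s_{U_k}$ has $M(s)\prec U_kI$ and
$$\sum_is_i\le(1+2\gamma)f\le(\tfrac12-3\gamma)n,\qquad\sum_i(1-w_i(s))\le4f.\tag{7}$$

**Condition (b).** This is trivial if $n<1/\gamma$, so assume otherwise. Let $x,x'$ differ at client $n$, and reset that client's score to $1$ in both minimizers. By (7), the two new score vectors are $U_k$-admissible. Their matrices and means no longer depend on the $n$-th input. By (6), the reset moves each mean by at most $1/(2\gamma n)$. By Lemma 4, the new vectors are within $4/(\gamma\sqrt{U_k})$ of each other. Since $w$ is $3$-Lipschitz, Lemma 5 gives (b).

**Condition (c).** For $k=1$, (7) gives $\|R_1-R_0\|\le4f/n$. For $k\ge2$, both $s_{U_k}$ and $s_{U_{k-1}}$ are $U_{k-1}$-admissible. By (7), their weight vectors are within $\sqrt{8f}$. Lemma 5 gives $\|R_k-R_{k-1}\|\lesssim\sqrt{U_{k-1}f}/n\lesssim2^{-k}f/n$.

**Robustness.** Let $s^*$ be the indicator of $[n]\setminus S$. Then $m(s^*)=\bar x_S$ and $M(s^*)=(|S|^2/n)\Sigma_S$.

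Suppose $k\ge1$ and $U_k\ge2n\|\Sigma_S\|$. The barrier vanishes at $s^*$, so $J^*_{U_k}\le(1+\gamma)f$ and $\lambda_k=1$. Lemma 5 and (7) give $\|R_k-\bar x_S\|\lesssim2^{-k}f/n$. This bound also holds for $k=0$. By Lemma 3, $\|R-\bar x_S\|\lesssim2^{-k}f/n$ for all these $k$.

The largest such $k$ satisfies $U_{k+1}<2n\|\Sigma_S\|$, which gives the claimed error. If $\Sigma_S=0$, let $k\to\infty$.

**Computation.** Passing to the span of the inputs costs $O(n^2d)$, and $O(\log(2/\xi))$ terms of (2) suffice. Each term needs one strongly convex minimization over $[0,1]^n$. An eigendecomposition supplies a gradient or a separating hyperplane. The objective is at most $2n$ on $[\frac12,1]^n$, so the ellipsoid method applies with polynomial cost. Strong convexity converts accuracy in value into accuracy in the scores. Any accuracy $\xi\le1/n$ preserves the order of the sensitivity. $\square$

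### C.3 A selection lemma

We use the following consequence of the 2-smoothness of $L_p$ [24]. If $p\ge2$ and $(\zeta_t)$ are $L_p$-valued martingale differences, then
$$\mathbb E\Big\|\sum_t\zeta_t\Big\|_p^2\le(p-1)\sum_t\mathbb E\|\zeta_t\|_p^2.\tag{8}$$
This includes complex $L_p$, which embeds isometrically in real $L_p$.

**Lemma 6.** *Let $\mathcal V$ be a finite connected graph and $\emptyset\ne\mathcal A\subseteq\mathcal V$. For $j\ge0$, let $\Phi_j:\mathcal V\to L_{p_j}$, with $p_j\ge2$, change by at most $1$ in norm along each edge. Let $r>0$, $a_j\ge0$ and $0<\Lambda:=\sum_ja_j\sqrt{p_j}<\infty$. Suppose $g:\mathcal A\to\mathbb R^d$ satisfies*
$$\|g(x)-g(x')\|\le r+\sum_ja_j\|\Phi_j(x)-\Phi_j(x')\|_{p_j}\qquad(x,x'\in\mathcal A).\tag{9}$$
*Then some $\tilde g:\mathcal V\to\mathbb R^d$ changes by at most $3\Lambda$ along each edge and satisfies $\|\tilde g-g\|\le3r$ on $\mathcal A$.*

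*Proof.* **Step 1: duality.** Attach a new vertex $x^*$, called a terminal, to each $x\in\mathcal A$. Set $\Phi_j(x^*)=\Phi_j(x)$ and fix $\tilde g(x^*)=g(x)$. Give the original edges length $l_e=\Lambda$ and the new edges length $l_e=r$. Write $\nabla_e\tilde g$ for the increment along an edge.

We may restrict the values of $\tilde g$ to the compact convex hull of $g(\mathcal A)$. By the minimax theorem, it suffices to find, for each probability vector $(\alpha_e)$, some $\tilde g$ with
$$\sum_ec_e\|\nabla_e\tilde g\|^2\le8,\qquad c_e=\alpha_e/l_e^2.\tag{10}$$
By continuity we may assume that all $\alpha_e$ are positive.

**Step 2: excursions.** Let $(X_t)$ be the random walk with conductances $c_e$, and let $\pi(x)=\sum_{e\ni x}c_e$. Let $N\ge1$ be the first positive time at a terminal. Define the finite measure on paths
$$\mathbf E=\sum_{x\in\mathcal A}\pi(x^*)\,\mathbb E_{x^*}.$$
It has three properties:

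- Its total mass is the conductance of the new edges, which is at most $r^{-2}$.
- A path has mass equal to the product of its edge conductances divided by $\prod_{0<t<N}\pi(X_t)$. So $\mathbf E$ is invariant under path reversal.
- Since $\pi$ is stationary, the cycle formula shows that a vertex $x$ receives total mass $\pi(x)$ during times $0\le t<N$. Each edge is therefore traversed with total mass $c_e$ in each direction.

Let $\tilde g$ be the harmonic extension of the terminal values. After the first step, its increments along the walk are martingale differences. By orthogonality,
$$2\sum_ec_e\|\nabla_e\tilde g\|^2=\mathbf E\sum_{t<N}\|\tilde g(X_{t+1})-\tilde g(X_t)\|^2=\mathbf E\|\tilde g(X_N)-\tilde g(X_0)\|^2.\tag{11}$$

**Step 3: the drift cancels.** Fix $j$ and drop the index. Let $b(x)=\mathbb E_x\Phi(X_1)-\Phi(x)$, which vanishes at terminals. Consider the stopped martingale
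$$\mathcal M=\sum_{t<N}\big(\Phi(X_{t+1})-\Phi(X_t)-b(X_t)\big)=\Phi(X_N)-\Phi(X_0)-\sum_{0<t<N}b(X_t).$$
Let $\mathcal M^*$ be the same function of the reversed path. Then $\Phi(X_N)-\Phi(X_0)=(\mathcal M-\mathcal M^*)/2$. Reversal invariance, (8) and Jensen's inequality give
$$\mathbf E\|\Phi(X_N)-\Phi(X_0)\|_p^2\le\mathbf E\|\mathcal M\|_p^2\le4p\,\mathbf E\sum_{t<N}\|\Phi(X_{t+1})-\Phi(X_t)\|_p^2\le\frac{8p}{\Lambda^2}.$$
The last step holds because only original edges contribute, and their total conductance is at most $\Lambda^{-2}$. The stopping arguments are valid because $N$ has exponential tails.

By (9) and Minkowski's inequality,
$$\big(\mathbf E\|\tilde g(X_N)-\tilde g(X_0)\|^2\big)^{1/2}\le1+\sum_j\frac{a_j\sqrt{8p_j}}\Lambda<4.$$
Together with (11), this proves (10). $\square$

### C.4 Proofs of Proposition 1 and Theorem 2

Let $0<\tau\le1$ and $y\in\mathcal P_\tau$. For a unit vector $u$, put $t_i=\langle y_i-\bar y,u\rangle$. Any sum of at most $f$ of these numbers has absolute value at most $f\tau$. Treating the two signs separately gives
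$$\#\{i:|t_i|>\tau\}\le2f,\qquad\sum_{|t_i|>\tau}|t_i|\le2f\tau,\qquad\sum_i|t_i|\le2n\tau.\tag{12}$$

**Step 1: a stable coarse center.** Let $c(x)$ be $R^{\rm bar}$ with the Byzantine bound set to $f_0=\lfloor(\frac12-\gamma)n\rfloor$. Its sensitivity is $\lesssim1/n$ by Theorem 3. We claim that every $\tau$-witness $y$ of $x$ satisfies
$$\|c(x)-\bar y\|\le K_0\tau,\tag{13}$$
where $K_0$ depends only on $\nu$. We follow the core argument of [4].

Let $Y\succeq0$ have trace one, and put $q_i=\|Y^{1/2}(y_i-\bar y)\|$. For $v\sim\mathcal N(0,Y)$, (12) gives
$$\sum_iq_i=\sqrt{\pi/2}\ \mathbb E\sum_i|\langle y_i-\bar y,v\rangle|\le3n\tau.$$
Discarding the at most $\gamma n$ indices with $q_i>3\tau/\gamma$ leaves $\sum q_i^2\le9n\tau^2/\gamma$. By the minimax theorem, there is $\alpha\in[0,1]^n$ with
$$\sum_i(1-\alpha_i)\le\gamma n,\qquad\sum_i\alpha_i(y_i-\bar y)(y_i-\bar y)^\top\preceq\frac{9n\tau^2}\gamma I.$$
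The set $S=\{i:\alpha_i\ge\frac12,\ x_i=y_i\}$ misses at most $2\gamma n+(1+\gamma)f\le(\frac12-\gamma)n$ indices. Its second moment about $\bar y$ has norm $\lesssim\tau^2$. Hence $\|\bar x_S-\bar y\|\lesssim\tau$ and $\|\Sigma_S\|\lesssim\tau^2$. Theorem 3 gives (13).

**Step 2: separating two witnesses.** Let $y,y'$ be $\tau$-witnesses of $x,x'$, and put $D=\|\bar y'-\bar y\|$. If $D\ge4K_0\tau$, then (13) gives $D\le2\|c(x)-c(x')\|$.

Otherwise, choose a unit vector $u$ with $\bar y'-\bar y=Du$. Fix a smooth, compactly supported function $\chi$, depending only on $\nu$, with $\chi(t)=t$ for $|t|\le4K_0+1$. Define
$$\psi(z)=\tau\,\chi\big(\langle z-\bar y,u\rangle/\tau\big),\qquad\text{so that }|\psi|\lesssim\tau.$$
Apart from the exceptional indices in (12), every $y_i$ and $y_i'$ lies where $\psi(z)=\langle z-\bar y,u\rangle$. The exceptional indices contribute $O(f\tau)$ to either expression. Thus
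$$\sum_i\psi(y_i)=O(f\tau),\qquad\sum_i\psi(y_i')=nD+O(f\tau).$$
Replacing $y,y'$ by $x,x'$ costs another $O(f\tau)$. Write $\chi(t)=\int\hat\chi(\omega)e^{\mathrm i\omega t}\,d\omega$, and let $\phi_x(v)=\sum_ie^{\mathrm i\langle x_i,v\rangle}$. We obtain
$$nD\le O(f\tau)+\tau\int|\hat\chi(\omega)|\,\big|\phi_x(\omega u/\tau)-\phi_{x'}(\omega u/\tau)\big|\,d\omega.\tag{14}$$

**Step 3: removing the direction.** Define
$$\Phi_x(v)=\sum_ie^{\|x_i\|^2/2}\,e^{\mathrm i\langle x_i,v\rangle}.$$
Between neighbors, $\Phi_x$ changes by at most $3$ pointwise. For a standard Gaussian vector $\xi$,
$$\phi_x(v)=\mathbb E\,\Phi_x(v+\xi)=\mathbb E\big[\Phi_x(\xi)\,e^{\langle v,\xi\rangle-\|v\|^2/2}\big].$$
With $L_p$ norms taken under the standard Gaussian measure, Hölder's inequality gives
$$|\phi_x(v)-\phi_{x'}(v)|\le\|\Phi_x-\Phi_{x'}\|_p\,\exp\Big(\frac{\|v\|^2}{2(p-1)}\Big).$$
For $j-1\le|\omega|<j$, choose $p_j=2+j^2/\tau^2$. The exponential factor at $v=\omega u/\tau$ is then at most $\sqrt e$. Put $\kappa_j=\int_{j-1\le|\omega|<j}|\hat\chi|$. By (14), both cases of Step 2 yield
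$$\|\bar y-\bar y'\|\lesssim\frac{f\tau}n+\|c(x)-c(x')\|+\frac\tau n\sum_{j\ge1}\kappa_j\|\Phi_x-\Phi_{x'}\|_{p_j}.\tag{15}$$

After normalizing $c$ and $\Phi$ by their sensitivity bounds, this has the form (9), with $p_0=2$ and $r\lesssim f\tau/n$. Since $\hat\chi$ decays faster than every polynomial and $\tau\le1$,
$$\Lambda\lesssim\frac1n+\frac1n\sum_{j\ge1}\kappa_j\sqrt{2\tau^2+j^2}\lesssim\frac1n.$$

**Step 4: selection.** Now let $\tau\le\frac12$. Let $\Pi$ round each vector measurably to a finite $(\tau/n)$-net of $\mathbb B_{1/2}$. Let $\mathcal V$ be the set of $n$-tuples of net points, with neighbors joined by edges. Let $\mathcal A$ contain the tuples that have a $2\tau$-witness, and let $g(x)$ be the mean of any one such witness.

Apply Lemma 6, using (15) at scale $2\tau$, and define $R^{(\tau)}(x)=\tilde g(\Pi x)$. This map is measurable and has sensitivity $\lesssim1/n$.

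If $y$ is a $\tau$-witness of $x$, then $\Pi y$ is a $2\tau$-witness of $\Pi x$, and its mean is within $\tau/n$ of $\bar y$. By (15) with $x=x'$, all $2\tau$-witnesses of $\Pi x$ have means within $O(f\tau/n)$ of one another. Hence $\|R^{(\tau)}(x)-\bar y\|\lesssim f\tau/n$. This proves Proposition 1. $\square$

**Proof of Theorem 2.** The distance $b_\tau$ is measurable because $\mathcal P_\tau$ is compact. It is nonincreasing in $\tau$ and changes by at most one between neighbors. This gives monotonicity and (a) in Lemma 3. Proposition 1 gives (b).

If $\lambda_k(x)>0$, then $x$ has a $2^{-k}$-witness $y$, which is also a $2^{-(k-1)}$-witness. Both $R_k(x)$ and $R_{k-1}(x)$ are within $O(2^{-k}f/n)$ of $\bar y$. For $k=1$ this uses $\|\bar x-\bar y\|\le2f/n$. So (c) holds, and $\Delta(R^{\rm uni})\lesssim1/n$.

Given $S$, form $y$ by replacing every vector outside $S$ with $\bar x_S$. Then $\bar y=\bar x_S$ and $r_f(y;[n])=r_f(x;S)\le f/n$. For every $k\ge0$ with $r_f(x;S)\le2^{-k}f/n$, we have $\lambda_k(x)=1$ and $\|R_k(x)-\bar x_S\|\lesssim2^{-k}f/n$. Lemma 3 gives the same bound for $R^{\rm uni}$. Take the largest such $k$, or let $k\to\infty$ if $r_f(x;S)=0$. $\square$

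### C.5 Proof of Theorem 4

Condition on earlier noisy aggregates and on the coins of the Byzantine strategy. Under neighboring datasets, the clipped inputs of a round differ in at most one vector.

We use three facts about zero-concentrated DP (zCDP) [25]. A Gaussian mechanism with sensitivity $\Delta$ is $\Delta^2/(2\sigma_{dp}^2)$-zCDP. These parameters add under adaptive composition. Finally, $z$-zCDP implies $(z+2\sqrt{z\ell},\delta)$-DP. Here $z\le\epsilon^2/(16\ell)$, so $z+2\sqrt{z\ell}\le\epsilon$. $\square$

## D Convergence Analysis

### D.1 Proof of Theorem 5

Honest messages are never clipped. By Theorem 2, $\|R^t-\nabla F_{\mathcal G}(\theta_t)\|\le b$ for some $b\lesssim\rho\lesssim C$. Let $a_t=\mathbb E\|\theta_t-\theta^*\|^2$ and
$$V=(C+b)^2+d\sigma_{dp}^2\lesssim C^2+TC^2\Gamma^2.$$
Strong convexity and optimality of $\theta^*$ give $\langle\nabla F_{\mathcal G}(\theta),\theta-\theta^*\rangle\ge\mu\|\theta-\theta^*\|^2$. Since projection is nonexpansive,
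$$a_{t+1}\le(1-2\mu\eta_t)a_t+2\eta_tb\sqrt{a_t}+\eta_t^2V\le(1-\mu\eta_t)a_t+\frac{\eta_tb^2}\mu+\eta_t^2V.$$
Multiplying by $(t+1)(t+2)$ gives
$$(t+1)(t+2)a_{t+1}\le t(t+1)a_t+\frac{2(t+1)b^2+4V}{\mu^2}.$$
Summing over $t<T$ yields $a_T\le b^2/\mu^2+4V/(\mu^2(T+1))$. $\square$

### D.2 Proof of Theorem 6

Each step has length $\eta$, so honest messages are never clipped. Exactly $T/2^{j+1}$ rounds have $t-t^-=2^j$. Summing the resulting geometric series,
$$\sum_tC_t^2\le C^2+\sum_{j\ge0}\frac T{2^{j+1}}\min\{4C^2,L^2\eta^24^j\}\lesssim C^2+LCP.$$
Hence $\sqrt d\,\sigma_{dp}\lesssim\Gamma(C+\sqrt{LCP})$.

Because $r_f$ is a seminorm, the honest messages of each round have resilience at most $2\rho$. The same reasoning applies to $\sqrt{\|\Sigma\|}$ when $R^{\rm bar}$ is used. The error $e_t=g_t-\nabla F_{\mathcal G}(\theta_t)$ is a sum of at most $1+\log_2T$ aggregation errors and equally many independent Gaussian vectors. Therefore
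$$\mathbb E\|e_t\|\lesssim\rho\log T+\Gamma\big(C+\sqrt{LCP}\big)\sqrt{\log T}.$$
Smoothness gives
$$F_{\mathcal G}(\theta_{t+1})\le F_{\mathcal G}(\theta_t)-\eta\|\nabla F_{\mathcal G}(\theta_t)\|+2\eta\|e_t\|+L\eta^2/2.$$
Summing and dividing by $P=\eta T$,
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F_{\mathcal G}(\theta_t)\|\le\frac{D_0}P+2\max_t\mathbb E\|e_t\|+\frac{LP}{2T}.$$
Our choice of $P$ gives $D_0/P=\Gamma\sqrt{LCP}=(LCD_0\Gamma^2)^{1/3}$, which completes the proof. $\square$
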